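# Agnostic Process Tomography at the Heisenberg Limit: A Sharp Threshold at Diamond Distance One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$-dimensional unitary can be learned to error $\epsilon$ with $\Theta(d^2/\epsilon)$ queries, but noise generally destroys this Heisenberg scaling. We show that the scaling survives in agnostic process tomography, where the learner must output a unitary whose normalized Frobenius distance to an unknown channel is at most $\mathsf{opt}+\epsilon$. Suppose the channel lies within diamond distance $\beta$ of some unitary and is otherwise arbitrary. For fixed $\beta$, the query complexity is $\Theta(d^2/\epsilon)$ if $\beta<1/2$, $\Theta(d^2/\epsilon+1/\epsilon^2)$ if $\beta=1/2$, and $\Theta(d^2/\epsilon^2)$ if $\beta>1/2$. Below the threshold we also find the optimal dependence on $\beta$ and give a learner running in time $\mathrm{poly}(d,1/\epsilon)$. With no promise, we determine the optimal tradeoff between queries and approximation factor. In particular, $O(d^2/\epsilon)$ queries give error $(1+\sqrt\epsilon)\,\mathsf{opt}+\epsilon$ for every channel. The main tools are a multilevel interferometric estimator of the Choi state and a semidefinite relaxation that is exact up to the threshold.

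## 1 Introduction

Learning a $d$-dimensional unitary to error $\epsilon$ takes $\Theta(d^2/\epsilon)$ queries [2, 3, 4]. The linear dependence on $1/\epsilon$, known as the Heisenberg limit, is fragile. Tomography of channels with two Kraus operators already takes $\Theta(d^2/\epsilon^2)$ queries [4]. Generic noise also forces the standard quantum limit $1/\epsilon^2$ on the estimation of a single parameter [6, 7, 8].

Wadhwa, Lewis, Kashefi and Doosti [1] introduced *agnostic process tomography*, in which the learner queries an arbitrary channel and competes with its best approximation from a known class. They propose noisy metrology as an application and recall that noise rules out the Heisenberg limit there. All of their query bounds grow at least as $1/\epsilon^2$. However, the impossibility results concern the estimation of a channel or a parameter, whereas an agnostic learner is charged only for its excess error. This leads to our question.

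> *Can the closest unitary to a noisy process be learned agnostically at the Heisenberg limit, and how much noise does it take to prevent this?*

We show that it can, with the same order of queries as in the noiseless case and with no knowledge of the noise. This remains possible exactly until the diamond distance to the unitaries reaches $1/2$.

To our knowledge, the best previous bound for this task is $O(d^2/\epsilon^2)$, by tomography of the Choi state [9]. Work following [1] gives proper learners for Clifford unitaries [10] and announces sharper error guarantees for classes studied in [1] (see [11]). The Heisenberg-to-classical transition of [4, 5] concerns realizable tomography and is governed by dimensions and Kraus rank. For equal input and output dimensions, it leaves Heisenberg scaling only at Kraus rank one. Noise has also been studied in robust phase estimation [12], in Hamiltonian and Lindbladian learning [13], and in the purification of depolarized unitaries [14]. Those works have different objectives from the excess error considered here.

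### 1.1 Agnostic Learning of Unitaries

Let $d=2^n$ with $n\ge1$. We write $\mathcal U_d$ for the unitary group and $\mathcal V$ for the channel of a unitary $V$. Error is measured in the normalized Frobenius distance used in [1],
$$d_F(\Phi,\Psi)=\tfrac1{\sqrt2}\|v(\Phi)-v(\Psi)\|_F\in[0,1],$$
where $v(\Phi)$ is the Choi state of $\Phi$.

**Definition 1** (after [1]). Let $\mathcal C\subseteq\mathcal U_d$ be nonempty and closed. A proper *$(\alpha,\epsilon)$-agnostic learner* for $\mathcal C$ queries a channel $\Phi$ and outputs $\hat V\in\mathcal C$ such that, with probability at least $2/3$,
$$d_F(\Phi,\hat{\mathcal V})\le\alpha\cdot\mathsf{opt}_{\mathcal C}+\epsilon,\qquad \mathsf{opt}_{\mathcal C}=\min_{V\in\mathcal C}d_F(\Phi,\mathcal V).$$
We write $\mathsf{opt}$ when $\mathcal C=\mathcal U_d$.

Learners may be adaptive and may use noiseless ancillas and gates. They have no access to an inverse, a controlled version, or the environment of $\Phi$.

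**Definition 2.** A channel $\Phi$ is *$\beta$-close* if $\frac12\|\Phi-\mathcal U\|_\diamond\le\beta$ for some unitary $U$.

For example, a gate that is replaced by an arbitrary channel with probability $\beta$ is $\beta$-close. The unitary $U$ is unknown and need not be the one closest in $d_F$. Every channel is $1$-close.

### 1.2 Our Results

Throughout, $\epsilon$ is smaller than a universal constant.

**Theorem 1** (Threshold). *Let $N_\beta$ be the query complexity of proper $(1,\epsilon)$-agnostic learning of $\mathcal U_d$ on $\beta$-close channels.*

1. *For $0\le\beta\le1/2$, with universal implied constants,*
$$N_\beta=\Theta\left(\frac{d^2}{\epsilon}+\frac1{\epsilon\,(1-2\beta+\epsilon)}\right).$$
2. *For each fixed $\beta\in(1/2,1]$ and all $\epsilon\le\epsilon_0(\beta)$, we have $N_\beta=\Theta(d^2/\epsilon^2)$.*
3. *For each fixed $\beta<1/2$, there is a learner with $O(d^2/\epsilon)$ queries and running time $\mathrm{poly}(d,1/\epsilon)$.*

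**Theorem 2** (No promise). *Let $0\le\gamma\le1$ and consider proper $(1+\gamma,\epsilon)$-agnostic learning on arbitrary channels.*

1. *For $\mathcal U_d$, the query complexity is $\Theta\big(d^2/\epsilon+d^2/(\gamma+\epsilon)^2\big)$.*
2. *Every class $\mathcal C\subseteq\mathcal U_d$ can be learned with $O\big(d^2/(\epsilon(\gamma+\epsilon))\big)$ queries. For all $d,\gamma,\epsilon$, some class requires this many, up to a constant factor.*

| Class | Promise | Factor $\alpha$ | Queries |
|---|---|---|---|
| $\mathcal U_d$ | fixed $\beta<1/2$ | $1$ | $\Theta(d^2/\epsilon)$ |
| $\mathcal U_d$ | $\beta=1/2$ | $1$ | $\Theta(d^2/\epsilon+1/\epsilon^2)$ |
| $\mathcal U_d$ | fixed $\beta>1/2$ | $1$ | $\Theta(d^2/\epsilon^2)$ |
| $\mathcal U_d$ | none | $1+\sqrt\epsilon$ | $\Theta(d^2/\epsilon)$ |
| any $\mathcal C\subseteq\mathcal U_d$ | none | fixed $\alpha>1$ | $O(d^2/\epsilon)$ |

These results are consistent with the limits of noisy metrology. For fixed $\beta<1/2$, our learner uses $N$ queries to locate the optimal unitary only to within about $\eta=d^2/N+d\sqrt{\mathsf{opt}/N}$. The second term is the standard quantum limit. The resulting error, however, is about $\sqrt{\mathsf{opt}^2+\eta^2}$, which exceeds $\mathsf{opt}$ by $O(d^2/N)$ at every noise level.

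The classical analogue is the fast rate of Massart and Nédélec [15] for label noise bounded away from $1/2$. There the inverse margin multiplies the dimension in the worst case. In Theorem 1 the two are added.

### 1.3 Proof Ideas

**Exact powers from a noisy channel.** Heisenberg-limited algorithms refine a guess $W$ by repeatedly applying the unknown gate followed by $W^\dagger$ [3]. Under unknown noise, repetition mixes coherent and incoherent errors and introduces bias. We place each query between controlled swaps with a fresh maximally mixed ancilla. Circuits of this kind are known from coherent control of unknown operations [16, 17], and one appears in [1]. The interference term then evolves by exact powers of a matrix $M$ that encodes one column of the Choi state.

**A multilevel estimator.** A telescoping polynomial identity recovers $M$ from its dyadic powers. Substituting independent estimates, in the spirit of multilevel Monte Carlo [18], gives the optimal dependence on $d$ with no logarithmic loss. It does not require $M$ to be close to the identity in operator norm.

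**The threshold.** We relax the search over unitaries to a semidefinite program over channels, as in [19], and analyze a dual certificate, as in [20]. A $\beta$-close channel has a Kraus operator that occurs with probability at least $1-\beta$ on every input (compare the leading Kraus operator of [21]). This forces a positive operator of norm one to have trace at most $1/(1-\beta)$. For $\beta<1/2$ its top eigenvalue is therefore simple, and the relaxation is exact. At most one other eigenvalue can approach one, which is why the margin does not multiply $d^2$.

**Lower bounds.** We combine Assouad's method with the freedom to choose Stinespring dilations, a standard tool in noisy metrology [6, 7, 8]. Above the threshold, the noise can outweigh the unitary and create $\Omega(d^2)$ nearly flat directions.

### 1.4 Outlook

Our proofs use the Euclidean structure of $d_F$, and we do not know the corresponding results when error is measured in diamond distance. We prove efficient running time only for fixed $\beta<1/2$. We also do not determine the dependence on $\beta$ as it approaches $1/2$ from above. Finally, for structured classes such as $k$-juntas, can $d^2$ be replaced by $4^k$ while keeping Heisenberg scaling?

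## 2 Preliminaries

The symbol $\lesssim$ hides a universal constant. Let $\tau$ be the normalized trace, so that $\tau(I)=1$. We put $\langle A,B\rangle=\tau(A^\dagger B)$, $\|A\|_2^2=\langle A,A\rangle$ and $\|A\|_1=\tau(|A|)$, where $|A|=\sqrt{A^\dagger A}$. The largest singular value of $A$ is $\|A\|_\infty$. A unitary polar factor of $A$ is a closest unitary to $A$ in $\|\cdot\|_2$.

### 2.1 The Choi state

We identify a matrix $A$ with $|A\rangle=(A\otimes I)|\Phi^+\rangle$, where $|\Phi^+\rangle$ is the maximally entangled state. This preserves inner products. If $\Phi$ has Kraus operators $K_i$, its Choi state $T$ acts on matrices by
$$T(X)=\sum_i\langle K_i,X\rangle K_i.$$
For operators on the space of matrices, $\|\cdot\|$ is the operator norm and $\operatorname{Tr}$ is the usual trace. For a unitary $V$, put $F(V)=\langle V,T(V)\rangle$ and $e(V)=d_F(\Phi,\mathcal V)$. Then
$$e(V)^2=\tfrac12(1+\operatorname{Tr}T^2)-F(V),\qquad d_F(\mathcal U,\mathcal V)^2=1-|\langle U,V\rangle|^2.\tag{1}$$

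We call $U,V$ *aligned* if $\langle U,V\rangle\ge0$, which can be arranged by a global phase. In that case
$$d_F(\mathcal U,\mathcal V)\le\|U-V\|_2\le\sqrt2\,d_F(\mathcal U,\mathcal V),\qquad\langle U,V-U\rangle=-\tfrac12\|V-U\|_2^2.\tag{2}$$

**Lemma 1.** *For every matrix $X$ and unitary $V$:*

*(a) $\|T(X)\|_\infty\le\|X\|_2$.*

*(b) $\|T(X)-\langle V,X\rangle V\|_2\le\sqrt2\,e(V)\|X\|_2$.*

*(c) $\max\{e(V),1-F(V)\}\le\|T(V)-V\|_2\le\sqrt2\,e(V)$.*

*(d) If $S\succeq0$ and $V$ maximizes $\langle V,S(V)\rangle$ over $\mathcal U_d$, then $S(V)=V|S(V)|$.*

*Proof.* (a) We have $T(X)=\sum_ic_iK_i$ with $|c|^2=\langle X,T(X)\rangle\le\|X\|_2^2$. Apply Cauchy–Schwarz and $\sum_iK_i^\dagger K_i=I$.

(b) The operator norm of $T-|V\rangle\langle V|$ is at most its Frobenius norm.

(c) Split $T$ along $V$ and $V^\perp$ into diagonal blocks $F=F(V)$ and $T_\perp$, and an off-diagonal column $b$. Then
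$$\|T(V)-V\|_2^2=(1-F)^2+|b|^2,\qquad 2e(V)^2=(1-F)^2+2|b|^2+\|T_\perp\|_F^2.$$
Conclude using $\|T_\perp\|_F\le\operatorname{Tr}T_\perp=1-F$.

(d) By convexity of the quadratic form, $V$ also maximizes $\operatorname{Re}\langle\,\cdot\,,S(V)\rangle$. Hence $\operatorname{Re}\tau(V^\dagger S(V))=\|S(V)\|_1$, which forces $V^\dagger S(V)\succeq0$. ∎

### 2.2 Known results

Measuring a state $\omega$ on $\mathbb C^D$ in a Haar-random basis gives a vector $u$. The *snapshot* $\hat\omega=(D+1)|u\rangle\langle u|-I$ has mean $\omega$.

**Fact 1** ([22]; [9] and [23, Theorem 5.39, Remark 5.40]). For unit vectors $a,b$, the variance of $\langle a|\hat\omega|b\rangle$ is at most $3$. With probability at least $0.99$, the sum of $k$ independent snapshots is within $O(\sqrt{Dk}+D)$ of $k\omega$ in operator norm.

**Fact 2** (Araki–Yamagami [24]). For all matrices $A,B$, we have $\||A|-|B|\|_2\le\sqrt2\|A-B\|_2$.

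**Fact 3** ([4, Corollary 1.3]). Learning an unknown unitary channel to Choi trace distance $\epsilon$, with probability $2/3$, requires $\Omega(d^2/\epsilon)$ queries.

Between unitary channels, Choi trace distance equals $d_F$. Hence Fact 3 applies to every proper agnostic learner for $\mathcal U_d$.

## 3 Useful Lemmas

### 3.1 Flat errors

**Definition 3.** A random matrix $E$ is *$\theta$-flat* if $\mathbb E|\langle B,E\rangle|^2\le\theta^2\|B\|_2^2/d^2$ for every fixed matrix $B$.

Flatness parameters add under sums, by Minkowski's inequality. Multiplication by a fixed matrix $A$ on either side multiplies the parameter by at most $\|A\|_\infty$.

**Lemma 2.** *If $E$ is $\theta$-flat, then $\mathbb E\|AEB\|_2^2\le\theta^2\|A\|_2^2\|B\|_2^2$ for fixed $A,B$. If $E'$ is $\theta'$-flat and independent of $E$, then $EE'$ is $\theta\theta'$-flat.*

*Proof.* The Pauli strings $\sigma_a$ form an orthonormal basis, so $\|AEB\|_2^2=\sum_a|\langle A^\dagger\sigma_aB^\dagger,E\rangle|^2$. The first claim follows because $\sum_a\|A^\dagger\sigma_aB^\dagger\|_2^2=d^2\|A\|_2^2\|B\|_2^2$. For the second, condition on $E'$ to get $\mathbb E|\langle B,EE'\rangle|^2\le\theta^2\,\mathbb E\|E'B^\dagger\|_2^2/d^2$, and apply the first claim. ∎

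### 3.2 Estimating one column of the Choi state

Fix a known unitary $W$ and put $M=W^\dagger T(W)$. By Lemma 1, $\|M\|_\infty\le1$ and $\|I-M\|_2\le\sqrt2\,e(W)$.

**Lemma 3** (Estimating powers). *Given a matrix $B$, an integer $m\ge1$ and $\theta\in(0,1]$, one can estimate $M^mB$ with $\theta\|B\|_2$-flat error using $O(md^2/\theta^2)$ queries.*

*Proof.* By scaling, assume $\|B\|_2=1$. Prepare $(|0\rangle|I\rangle+|1\rangle|B\rangle)/\sqrt2$ on a control qubit, a system and a reference. One round proceeds as follows:

1. Take a fresh maximally mixed $d$-dimensional ancilla, and swap it with the system if the control is $0$.
2. Apply $\Phi$ and then $W^\dagger$ to the system.
3. Repeat the controlled swap and discard the ancilla.

The Kraus operator $W^\dagger K_i$ acts on the system when the control is $1$ and on the ancilla when it is $0$. The $|1\rangle\langle0|$ block of the state is therefore multiplied on the left by
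$$\sum_i\overline{\tau(W^\dagger K_i)}\,W^\dagger K_i=M.$$
After $m$ rounds this block is $\frac12|M^mB\rangle\langle I|$.

Take a snapshot $\hat\omega$ of the whole state. The vector $2(\langle1|\otimes I)\,\hat\omega\,|0\rangle|I\rangle$ has mean $|M^mB\rangle$. By Fact 1, its variance in any unit direction is at most $12$. Average $\lceil12d^2/\theta^2\rceil$ runs. ∎

**Lemma 4** (Multilevel estimator). *Given $0<\nu\le s\le1$, one can use $O(d^2/\nu)$ queries to estimate $M$ with a $\sqrt\nu$-flat error $E$ satisfying*
$$\mathbb E\|E\|_2^2\le\frac\nu s\,(s+e(W))^2.$$

*Proof.* Let $\ell$ be the power of two in $(1/(2s),1/s]$, and let $m$ range over $1,2,4,\dots,\ell$. Put $Q_m=I-M^m$. Then $\|Q_m\|_\infty\le2$, $\|Q_m\|_2\le\sqrt2\,m\,e(W)$, and $Q_{2m}=2Q_m-Q_m^2$. The last relation gives
$$\frac{Q_m+Q_m^2/2}{m}-\frac{Q_{2m}+Q_{2m}^2/2}{2m}=\frac{Q_m^3-Q_m^4/4}{m}.$$
Summing over $m<\ell$, we obtain
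$$I-M=-\frac{Q_1^2}2+\frac{Q_\ell+Q_\ell^2/2}{\ell}+\sum_{m<\ell}\frac{Q_m^3-Q_m^4/4}{m}.\tag{3}$$

Replace each factor $Q_m$ in (3) by an independent estimate from Lemma 3, with flatness parameter given by
$$\theta_m^2=\nu\min\{\ell^{1/4}m^{3/4},\,m^{3/2}\}\le\nu\ell\le1.$$
The number of queries is of order
$$\sum_m\frac{md^2}{\theta_m^2}\le\frac{d^2}\nu\sum_m\big((m/\ell)^{1/4}+m^{-1/2}\big)\lesssim\frac{d^2}\nu.$$

Expand the error in the estimate of $Q_m^k$, where $k\le4$. Each term is a product of copies of $Q_m$ and at least one error factor, and the error factors are independent. By Lemma 2, each term is $O(\theta_m)$-flat. The total flatness parameter is thus of order $\sum_m\theta_m/m\le\sqrt\nu\sum_mm^{-1/4}\lesssim\sqrt\nu$.

Repeated use of Lemma 2 also bounds the root mean square of the $2$-norm of each term. The bound is $O(\theta_m\|Q_m\|_2)$ if the term contains a factor $Q_m$, and $\theta_m^k$ otherwise. Hence
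$$\begin{aligned}(\mathbb E\|E\|_2^2)^{1/2}&\lesssim e(W)\sum_m\theta_m+\theta_1^2+\frac{\theta_\ell}\ell+\sum_{m<\ell}\frac{\theta_m^3}m\\&\lesssim e(W)\sqrt{\nu\ell}+\nu+\sqrt{\nu/\ell}+\nu^{3/2}\ell^{1/2}\\&\lesssim\sqrt{\nu/s}\,(e(W)+s).\end{aligned}$$
The second line sums geometric series, and the third uses $\nu\ell\le1$. Running the procedure with a small constant multiple of $\nu$ removes the implied constants. ∎

From now on, $\nu\in(0,1/2]$ is an accuracy parameter, $V^*$ is a fixed optimal unitary, and
$$r=\nu+\mathsf{opt},\qquad\eta=\sqrt{\nu r}.$$
Thus $\nu\le\eta\le r\le2$ and $r\sqrt\nu\lesssim\eta$. The learner does not know $r$. The next lemma estimates it, using a doubling schedule as in [3].

**Lemma 5** (Warm start). *With $O(d^2/\nu)$ queries and probability at least $0.98$, one can find a unitary $W$ with $e(W)\lesssim r$ and a number $s\in[\nu,1]$ with $s=\Theta(r)$.*

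*Proof.* Let $c>0$ be a small constant. By Fact 1, $O(d^2)$ queries estimate $T$ to operator norm $c$ with probability $0.99$. Let $W_0$ be a polar factor of a top eigenvector of the estimate. If $\mathsf{opt}\le c$, the estimate is within $3c$ of $|V^*\rangle\langle V^*|$, so $e(W_0)\le1/4$ for small enough $c$.

For $j=1,\dots,J=\lceil\log_2(1/\nu)\rceil$, apply Lemma 4 to $W_{j-1}$ with scale $s_j=2^{-j}$ and accuracy parameter a small constant times $s_j$. Repeat $O(J-j+1)$ times, and keep the estimate with the smallest median distance to the others. By the Markov and Chernoff bounds, multiplying it by $W_{j-1}$ gives a matrix $G_j$ with
$$\|G_j-T(W_{j-1})\|_2\le(s_j+e(W_{j-1}))/16,\tag{4}$$
except with probability $2^{j-J}/200$. Let $W_j$ be a polar factor of $G_j$. The total cost is of order $d^2\sum_j2^j(J-j+1)\lesssim d^2/\nu$.

Suppose $\mathsf{opt}\le c$ and $e(W_{j-1})\le1/4$. After alignment, $z=\langle V^*,W_{j-1}\rangle\ge1/2$. Since $W_j$ is a closest unitary to $G_j/z$, we have $\|W_j-V^*\|_2\le4\|G_j-zV^*\|_2$. Lemma 1(b) and (4) then give
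$$e(W_j)\le(s_j+e(W_{j-1}))/4+7\,\mathsf{opt}.$$
By induction, $e(W_j)\le\min\{1/4,\ 2^{-j}+10\,\mathsf{opt}\}$.

Output $W=W_{J-1}$ and $s=\min\{1,\nu+\|G_J-W\|_2\}$. We have shown $e(W)\lesssim r$ when $\mathsf{opt}\le c$, and this bound is trivial otherwise. Finally, (4) and Lemma 1(c) give $s=\Theta(\nu+e(W))=\Theta(r)$. ∎

### 3.3 The closest unitary

For a Hermitian matrix $A$, let $\mathcal R_A$ be the operator $X\mapsto XA$.

**Lemma 6** (Exact relaxation). *Let $\Phi$ be $\beta$-close with $h=1-2\beta\ge0$. There are an optimal unitary $V^*$ and a matrix $0\prec A\preceq I$ with $T(V^*)=V^*A$ such that $Z=\mathcal R_A-T$ has the following properties.*

*(a) $0\preceq Z\preceq I$, and $F(V^*)-\operatorname{Tr}(T\Sigma)=\operatorname{Tr}(Z\Sigma)$ for the Choi state $\Sigma$ of any channel.*

*(b) $\tau(A^{-1})\le2$.*

*(c) There is a two-dimensional space $\mathcal Y$ of matrices such that every $X$ can be written as $Y+R$, with $Y\in\mathcal Y$ and $\|RA^{1/2}\|_2^2\le2\langle X,Z(X)\rangle$.*

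*(d) $A\succeq\frac h3I$ and $Z\succeq\frac h3(I-|V^*\rangle\langle V^*|)$.*

*Proof.* **A dominant Kraus operator.** Let $U$ be as in Definition 2. For a state $\omega$, put $a(\omega)=(\operatorname{tr}(\omega U^\dagger K_i))_i$. Then $|a(\omega)|^2$ is the fidelity between the outputs of $\Phi$ and $\mathcal U$ on a purification of $\omega$. One of these outputs is pure, so $|a(\omega)|^2\ge1-\beta$.

The vectors $a(\omega)$ form a compact convex set. Let $b$ be the unit vector in the direction of its point of least norm. Then $K=\sum_i\bar b_iK_i$ satisfies $\operatorname{Re}\operatorname{tr}(\omega U^\dagger K)\ge\sqrt{1-\beta}$ for all $\omega$. After a unitary change of Kraus representation we may take $K_0=K$, and so
$$K_0^\dagger K_0\succeq(1-\beta)I.\tag{5}$$

**The relaxation.** Assume first that $h>0$. Choi states are exactly the operators $\Sigma\succeq0$ with $\operatorname{Tr}(\mathcal R_A\Sigma)=\tau(A)$ for all Hermitian $A$. Maximizing $\operatorname{Tr}(T\Sigma)$ over them is dual to minimizing $\tau(A)$ subject to $\mathcal R_A\succeq T$. Both programs are strictly feasible, so there are optimal $\Sigma^*,A$ with $Z\succeq0$ and $Z\Sigma^*=0$.

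We have $A\succ0$. Indeed, if $A\psi=0$, testing $\mathcal R_A\succeq T$ on matrices $|\phi\rangle\langle\psi|$ gives $K_i\psi=0$ for all $i$, and hence $\psi=0$. We can therefore write
$$Z=\mathcal R_A^{1/2}(I-S)\mathcal R_A^{1/2},\qquad S=\sum_i|K_iA^{-1/2}\rangle\langle K_iA^{-1/2}|.$$
Since $Z$ is positive semidefinite and singular, $S$ has eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots\ge0$. Also $\operatorname{Tr}S=\tau(A^{-1})$. By (5),
$$1\ge\|K_0A^{-1/2}\|_2^2\ge(1-\beta)\operatorname{Tr}S.\tag{6}$$
Thus $\operatorname{Tr}S<2$, and $\ker Z$ is one-dimensional. It follows that $\Sigma^*$ has rank one, so it is the Choi state of a unitary $V^*$. The equation $Z(V^*)=0$ reads $T(V^*)=V^*A$, and Lemma 1(a) gives $A\preceq I$. This proves (a) and (b).

If $h=0$, apply this argument to $(1-t)\Phi+t\,\mathcal U$ and pass to a convergent subsequence of $(V^*,A)$ as $t\to0$. The bound (b) keeps $A$ invertible, so these conclusions hold in the limit.

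In either case $\lambda_1=1$ and $\operatorname{Tr}S\le2$, so $\lambda_3\le1/2$. Let $\mathcal YA^{1/2}$ be the span of two top eigenvectors of $S$. Projecting $XA^{1/2}$ onto it proves (c).

**The gap.** For (d), we may assume $h>0$ and, by composing with a unitary, $V^*=I$. Put $c_i=\langle K_i,I\rangle$. Then $A=\sum_ic_iK_i$ and $|c|^2=\tau(A)\ge1/\tau(A^{-1})\ge1/2$.

The Gram matrix $\Xi$ of the $K_iA^{-1/2}$ has the same nonzero spectrum as $S$, and $\Xi c=c$. Let $w=|c_0|^2/|c|^2$. By (6),
$$\tfrac{1+h}2(1+\lambda_2)\le\Xi_{00}\le w+(1-w)\lambda_2,$$
which implies $(2w-1)(1-\lambda_2)\ge h$. For a unit vector $\psi$, (5) and Cauchy–Schwarz give
$$|A\psi|\ge\frac{|c|}{\sqrt2}\big(\sqrt w-\sqrt{1-w}\big)\ge\frac{2w-1}3.$$
Hence $(1-\lambda_2)\lambda_{\min}(A)\ge h/3$. Both parts of (d) follow, because
$$\langle X,Z(X)\rangle\ge(1-\lambda_2)\min_{z\in\mathbb C}\|(X-zI)A^{1/2}\|_2^2.\qquad∎$$

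## 4 Agnostic Process Tomography of Unitaries

### 4.1 The algorithm

Given $W$, let $\Pi=I-|W\rangle\langle W|$ and define the real-linear map
$$\mathsf L(G)=|G\rangle\langle W|+|W\rangle\langle G|-\operatorname{Re}\langle W,G\rangle\,|W\rangle\langle W|.$$
Then $T=\mathsf L(T(W))+\Pi T\Pi$ and $\|\mathsf L(G)\|\le3\|G\|_2$. We estimate the two summands separately.

> **Algorithm 1.** Input: a class $\mathcal C$ and $\nu\in(0,1/2]$.
>
> 1. Obtain $W,s$ from Lemma 5, and let $M=W^\dagger T(W)$.
> 2. Obtain an estimate $M_0$ of $M$ from Lemma 3 with $\theta^2=\nu$.
> 3. Obtain an estimate $M_1$ of $M$ from Lemma 4 with parameters $\nu,s$.
> 4. Obtain an estimate $M_2$ of $M(I-M_0)$ from Lemma 3 with $\theta^2=\nu$. Put $G=W(M_1M_0+M_2)$.
> 5. Measure $N_0=\lceil d^2/\nu\rceil$ copies of $T$ with $\{\Pi,I-\Pi\}$. On each outcome $\Pi$, take a snapshot within the range of $\Pi$. Let $\tilde T_\perp$ be the sum of these snapshots divided by $N_0$.
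> 6. Put $\tilde T=\mathsf L(G)+\tilde T_\perp$. Return a maximizer $\hat V\in\mathcal C$ of $\langle V,\tilde T(V)\rangle$.

The algorithm makes $O(d^2/\nu)$ queries. Steps 2 and 4 suppress the error on the small singular directions of $M$, where the objective has little curvature.

We condition on a successful outcome $W,s$ of step 1. The algorithm does not depend on the phase of $W$, so we take $W$ aligned with $V^*$. Then $\|W-V^*\|_2\lesssim r$.

**Proposition 1.** *The error $\Delta=\tilde T-T$ can be written as $\mathsf L(E\,T(V^*))+\Gamma$, where:*

*(a) $E$ is $\sqrt\nu$-flat and $\mathbb E\|E\|_2^2\lesssim\eta^2$.*

*(b) $\Gamma$ is Hermitian, and $\Gamma(B)$ is $O(\eta\|B\|_2)$-flat for every fixed $B$.*

*(c) With probability at least $0.9$, each of $\|E\|_2$, $\|\Gamma\|$ and $\|\Delta\|$ is $O(\eta)$.*

*Proof.* Let $E_j$ be the error of $M_j$ and put $E=WE_1W^\dagger$. Part (a) is Lemma 4. Expanding $G$ gives
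$$G-T(W)=E\,T(V^*)+E',\qquad E'=E\,T(W-V^*)+WE_1E_0+WE_2.$$
The first summand of $E'$ is $O(r\sqrt\nu)$-flat by Lemma 1(a). The second is $\nu$-flat by Lemma 2. The third has squared flatness parameter at most $\nu\,\mathbb E\|I-M_0\|_2^2\lesssim\nu(r^2+\nu)$. Thus $E'$ is $O(\eta)$-flat.

Put $\Gamma=\mathsf L(E')+\tilde T_\perp-\Pi T\Pi$. The outcome $\Pi$ has probability $q=1-F(W)\lesssim r$. By Fact 1, each matrix element of $\tilde T_\perp$ between unit vectors is unbiased, with variance at most $4q/N_0\lesssim\eta^2/d^2$. This proves (b).

Let $k$ be the number of outcomes $\Pi$. By Fact 1 and the Markov and Chebyshev inequalities, with probability at least $0.97$,
$$\|\tilde T_\perp-\Pi T\Pi\|\lesssim\frac{d\sqrt k+d^2}{N_0}+\Big|\frac k{N_0}-q\Big|\lesssim\sqrt{\nu q}+\nu\lesssim\eta.$$
Markov's inequality for $\|E\|_2^2$ and $\|E'\|_2^2$ completes (c). ∎

Below we assume the event in (c). We apply Markov's inequality to fewer than ten further quantities, each with failure probability $0.01$. By a union bound, the overall success probability exceeds $2/3$. An object is *fixed* if it is determined by $\Phi$, $W$ and $\nu$.

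### 4.2 Arbitrary classes

*Proof of the upper bound in Theorem 2(2).* Let $V$ be optimal in $\mathcal C$. Then
$$\begin{aligned}e(\hat V)^2-e(V)^2&\le\operatorname{Tr}\big[\Delta\,(|\hat V\rangle\langle\hat V|-|V\rangle\langle V|)\big]\\&\le2\|\Delta\|\,d_F(\hat{\mathcal V},\mathcal V)\\&\le2\|\Delta\|\,(e(\hat V)+e(V)).\end{aligned}$$
The first line uses (1) and the choice of $\hat V$. The second uses the trace distance of pure states, and the third is the triangle inequality. Therefore
$$e(\hat V)\le\mathsf{opt}_{\mathcal C}+O(\eta).\tag{7}$$
Take $\nu=c\,\epsilon(\gamma+\epsilon)$ for a small constant $c$. Since $\mathsf{opt}\le\mathsf{opt}_{\mathcal C}\le1$, we get $\eta\lesssim\sqrt c\,(\gamma\,\mathsf{opt}_{\mathcal C}+\epsilon)$, as required. ∎

### 4.3 All unitaries, without a promise

Now let $\mathcal C=\mathcal U_d$. Multiplication by a fixed unitary preserves norms and flatness, so in the analysis we may assume $V^*=I$. Align $\hat V$ with $I$ and put
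$$A=T(I),\qquad X=\hat V-I,\qquad\Lambda=F(I)-F(\hat V)=e(\hat V)^2-\mathsf{opt}^2.$$
By Lemma 1, $0\preceq A\preceq I$. From (7), (2) and Lemma 1(b),
$$\|X\|_2\lesssim r,\qquad\Lambda\lesssim\eta,\qquad\|T(X)\|_2+|\langle W,X\rangle|\lesssim r\|X\|_2.\tag{8}$$
Considering the cases $e(\hat V)\le\nu$ and $e(\hat V)>\nu$ separately also gives
$$e(\hat V)-\mathsf{opt}\le\nu+\Lambda/r.\tag{9}$$

The choice of $\hat V$ implies $\Lambda\le\langle\hat V,\Delta(\hat V)\rangle-\langle I,\Delta(I)\rangle$. The summand $\mathsf L(EA)$ of $\Delta$ contributes at most
$$2|\langle XA,E\rangle|+2|\langle W,X\rangle|\big(|\langle I,EA\rangle|+|\langle W,EA\rangle|\big).$$
The last bracket is $O(\sqrt\nu/d)$ by flatness and Markov's inequality. Hence
$$\Lambda\lesssim|\langle XA,E\rangle|+|\langle X,\Gamma(I)\rangle|+|\langle X,\Gamma(X)\rangle|+\frac{r\sqrt\nu}d\|X\|_2.\tag{10}$$

*Proof of the upper bound in Theorem 2(1).* The operator $\tilde T+\|\Delta\|I$ is positive semidefinite, and $\hat V$ maximizes its quadratic form. Let $B$ be the image of $\hat V$ under it. Then $B=\hat V|B|$ by Lemma 1(d), and $\|B-A\|_2\lesssim r^2+\eta$ by (8). Since $XA=\hat V(A-|B|)+(B-A)$, Fact 2 gives
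$$\|XA\|_2\lesssim r^2+\eta.$$

Next, $\|I-A\|_2\lesssim r$, so Lemma 2 and Markov's inequality give $\|\Gamma(I)(I-A)\|_2\lesssim\eta r$. Splitting $X=XA+X(I-A)$ yields $|\langle X,\Gamma(I)\rangle|\lesssim\eta(r^2+\eta)$.

Bounding the other terms of (10) by Cauchy–Schwarz, we obtain $\Lambda\lesssim\eta^2+\sqrt\nu\,r^2$. By (9),
$$e(\hat V)-\mathsf{opt}\lesssim\nu+\sqrt\nu\,\mathsf{opt}.$$
Take $\nu=c\min\{\epsilon,(\gamma+\epsilon)^2\}$ for a small constant $c$. The case $\gamma=0$ is also the upper bound in Theorem 1(2). ∎

### 4.4 Below and at the threshold

*Proof of the upper bound in Theorem 1(1).* Take $V^*=I$, $A$ and $Z$ from Lemma 6. Since $Z(I)=0$, we have $\Lambda=\langle X,Z(X)\rangle$. Write $X=Y+R$ as in Lemma 6(c), so that $\|RA^{1/2}\|_2^2\le2\Lambda$. We bound the terms of (10) in turn.

**The term containing $E$.** We have $\|RA\|_2\le\sqrt{2\Lambda}$. Also $XA=Z(X)+T(X)$ and $\|Z(X)\|_2\le\sqrt\Lambda$. With (8), these give $\|YA\|_2\lesssim\sqrt\Lambda+r\|X\|_2$.

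By Proposition 1 and Markov's inequality, the projection of $E$ onto the fixed two-dimensional space $\mathcal YA$ has norm $O(\min\{\eta,\sqrt\nu/d\})$. Therefore
$$|\langle XA,E\rangle|\le|\langle RA,E\rangle|+|\langle YA,E\rangle|\lesssim\eta\sqrt\Lambda+\frac\eta d\|X\|_2.\tag{11}$$

**The terms containing $\Gamma$.** Let $t=\kappa\eta$, where the constant $\kappa\ge1$ is chosen below. Until then, implied constants do not depend on $\kappa$. Let $P$ project onto the eigenvectors of $A$ with eigenvalue above $t$, and let $A_t=AP+t(I-P)$. By Lemma 6(b) and (d),
$$\tau(I-P)\le2t,\qquad\|A_t^{-1/2}\|_2^2\le2,\qquad A_t\succeq\mu I,\quad\text{where }\mu=\max\{t,h/3\}.$$

Write $X=YP+X'$ with $X'=RP+X(I-P)$. Since $\|X\|_\infty\le2$,
$$u^2:=\|X'A_t^{1/2}\|_2^2\le2\Lambda+8t^2,\qquad\|X'\|_2\le u/\sqrt\mu.$$
Also $\|X'\|_2^2\le2\Lambda/t+4\lesssim1$ by (8). Hence $\|YP\|_2\lesssim\min\{1,\ \|X\|_2+u/\sqrt\mu\}$.

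The space $\mathcal Y'=\mathcal YP+\mathbb CI$ is fixed and has dimension at most three. Apply Proposition 1(b), Lemma 2 and Markov's inequality, summing over an orthonormal basis of $\mathcal Y'$. Simultaneously for all $B,B'\in\mathcal Y'$, we get
$$|\langle B',\Gamma(B)\rangle|\lesssim\frac\eta d\|B\|_2\|B'\|_2,\qquad\|\Gamma(B)A_t^{-1/2}\|_2\lesssim\eta\|B\|_2.$$
The second bound implies $|\langle X',\Gamma(B)\rangle|\lesssim\eta u\|B\|_2$. In addition, $|\langle X',\Gamma(X')\rangle|\lesssim\eta u^2/t=u^2/\kappa$.

**Combining the bounds.** Expand $X=YP+X'$ in the $\Gamma$ terms of (10), and use (11). For a universal constant $C_0\ge1$,
$$\Lambda\le C_0\Big(\eta\sqrt\Lambda+\eta u+\frac\eta d\|X\|_2+\frac{\eta u}{d\sqrt\mu}+\frac{u^2}\kappa\Big).$$
Choose $\kappa=4C_0$. The last term then contributes at most $\Lambda/2+O(\eta^2)$, and $u\lesssim\sqrt\Lambda+\eta$. The arithmetic–geometric mean inequality gives
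$$\Lambda\lesssim\eta^2+\frac{\eta^2}{d^2\mu}+\frac\eta d\|X\|_2.\tag{12}$$

We use (12) in two ways. If $h>0$, then $\mu\ge h/3$, and $\|X\|_2^2\le6\Lambda/h$ by Lemma 6(d) and (2). Hence $\Lambda\lesssim\eta^2(1+1/(hd^2))$. By (9), the excess error is $O(\nu+\nu/(hd^2))$.

For any $h\ge0$, we may instead use $\mu\ge\eta$ and $\|X\|_2\lesssim r$. If $r\ge d^{-2}$, then (9) and (12) bound the excess error by a constant times
$$\nu+\frac\eta{rd^2}+\frac\eta d\lesssim\nu+\frac{\sqrt\nu}d.$$
If $r<d^{-2}$, the same bound follows from (7).

Writing $N=d^2/\nu$, we have proved
$$e(\hat V)-\mathsf{opt}\lesssim\frac{d^2}N+\min\Big\{\frac1{hN},\frac1{\sqrt N}\Big\}.$$
The excess error is thus at most $\epsilon$ when $N$ is a large constant times $d^2/\epsilon+1/(\epsilon(h+\epsilon))$. ∎

### 4.5 Polynomial running time

*Proof of Theorem 1(3).* All steps of Algorithm 1 other than the final maximization take time $\mathrm{poly}(d,1/\nu)$. Replace that step by the semidefinite program maximizing $\operatorname{Tr}(\tilde T\Sigma)$ over Choi states, solved to additive error $\nu^2$. Output a polar factor $\hat V$ of a top eigenvector of the solution $\Sigma$.

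Put $q=1-\langle V^*|\Sigma|V^*\rangle$. By the Fuchs–van de Graaf inequality, $\Sigma$ is within $2\sqrt q$ of $|V^*\rangle\langle V^*|$ in trace norm. Lemma 6(a) and (d) give
$$\frac h3\,q\le F(V^*)-\operatorname{Tr}(T\Sigma)\le2\|\Delta\|\sqrt q+\nu^2.$$
Thus $\sqrt q\lesssim\eta/h$. Up to phase, the top eigenvector, and hence $\hat V$, is within $O(\sqrt q)$ of $V^*$. Since $Z\preceq I$, we get $\Lambda\lesssim\eta^2/h^2$. By (9), which holds for any output, the excess error is $O(\nu/h^2)$. Take $\nu=c\,h^2\epsilon$ for a small constant $c$. ∎

## 5 Lower Bounds

Fact 3 supplies the term $d^2/\epsilon$ in both theorems. We repeatedly use the following consequence of (1): excess error at most $\epsilon$ implies that $F(\hat V)$ is within $2\epsilon$ of its maximum.

### 5.1 Below and at the threshold

*Proof of the lower bound in Theorem 1(1).* Put $h'=\max\{1-2\beta,9\epsilon\}$. We must prove a bound $\Omega(1/(h'\epsilon))$, and by Fact 3 we may assume $h'\le1/2$.

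Choose $\phi$ with $\sin\phi=3\sqrt{\epsilon/h'}$, and let $U_\pm=\operatorname{diag}(1,e^{\pm i\phi})\otimes I$. Let $\Phi_\pm$ apply $U_\pm$ and then, with probability $(1-h')/2$, a Pauli $\sigma_Z$ on the first qubit. Both channels are $\beta$-close. Since $U_\pm$ and $(\sigma_Z\otimes I)U_\pm$ are orthogonal,
$$F_\pm(U_\pm)-F_\pm(V)\ge h'\,d_F(\mathcal U_\pm,\mathcal V)^2.$$
A successful output is therefore within $\sqrt{2\epsilon/h'}$ of $\mathcal U_\pm$. As $d_F(\mathcal U_+,\mathcal U_-)=3\sqrt{\epsilon/h'}$, the output identifies the sign.

The channel $\Phi_\pm$ multiplies the coherence of the first qubit by $h'e^{\pm i\phi}$. A query can be simulated by applying $\operatorname{diag}(1,z)$, where $z\in\{1,i,-1,-i\}$ is drawn with probability $\frac14+\frac12\operatorname{Re}(\bar zh'e^{\pm i\phi})$. These two distributions have Bhattacharyya coefficient
$$\tfrac12+\tfrac12\sqrt{1-36h'\epsilon}\ge1-18h'\epsilon.$$
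Distinguishing them takes $\Omega(1/(h'\epsilon))$ samples. ∎

### 5.2 A correlation bound

Let $k\ge1$ be a power of two. For $x\in\{\pm1\}^{k^2}$, put $H_x=\frac1k\sum_ax_a\sigma_a$, summing over the Pauli strings on $\mathbb C^k$. Then $\|H_x\|_2=1$. For uniform $x$, counting pairings gives $\mathbb E\,\tau(H_x^4)\le3$, so $\mathbb E\|H_x\|_1\ge1/\sqrt3$ by Hölder's inequality. Let $\mathcal D(\omega)=\operatorname{tr}(\omega)I/d$.

**Lemma 7.** *Let $0<2\lambda\le p\le1$. Let $\Phi_x=(1-p)\Psi_x+p\mathcal D$, where the channels $\Psi_x$ have Stinespring isometries with $\|J_x-J_y\|_\infty\le\lambda\|H_x-H_y\|_\infty$. Suppose an algorithm makes $N$ queries to $\Phi_x$ and outputs a Hermitian contraction $R$. If, for every $x$,*
$$\tau(RH_x)\ge\|H_x\|_1-1/10$$
*with probability at least $2/3$, then $N=\Omega(pk^2/\lambda^2)$.*

*Proof.* We always have $\tau(RH_x)\ge-\|H_x\|_1$. For uniform $x$, it follows that
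$$\mathbb E\,\tau(RH_x)\ge\frac1{3\sqrt3}-\frac1{10}>\frac1{12}.$$

Let $x,y$ differ in one coordinate. Put $s=2\lambda/k\le p$ and $\zeta=s^2/p$. The contraction $C=J_x^\dagger J_y$ has Hermitian part at least $(1-s^2/2)I$. Expanding the square therefore gives
$$\|(1-\zeta)I-(1-p)C\|_\infty^2\le(p-\zeta)^2+s^2\le p^2.$$
Thus $(1-p)C+pC'=(1-\zeta)I$ for some contraction $C'$.

For every isometry $B$ into the environment, $\psi\mapsto|\Phi^+\rangle\otimes B\psi$ is a dilation of $\mathcal D$. Moreover, $C'=B_1^\dagger B_2$ for suitable isometries $B_1,B_2$. Hence $\Phi_x$ and $\Phi_y$ have dilations with $\tilde J_x^\dagger\tilde J_y=(1-\zeta)I$.

Purify the algorithm. Each query multiplies the overlap of the two global states by exactly $1-\zeta$. The output distributions consequently satisfy $\int(\sqrt{dP_x}-\sqrt{dP_y})^2\le2N\zeta$.

Put $R_a=\tau(R\sigma_a)$, so that $\sum_aR_a^2\le1$. By Cauchy–Schwarz,
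$$|\mathbb E_xR_a-\mathbb E_yR_a|^2\le4N\zeta\,(\mathbb E_xR_a^2+\mathbb E_yR_a^2).$$
Averaging over pairs that differ in coordinate $a$ gives $\mathbb E[x_aR_a]\le\sqrt{2N\zeta\,\mathbb ER_a^2}$. Summing over $a$ and applying Cauchy–Schwarz again gives $\mathbb E\,\tau(RH_x)\le\sqrt{2N\zeta}$. Therefore $N\ge1/(288\zeta)$. ∎

### 5.3 Above the threshold

*Proof of the lower bounds in Theorems 1(2) and 2(1).* Fix $\beta\in(1/2,1]$, and choose a power of two $g\ge2$ with
$$(1-\beta)\big(1+(g-1)^{-1/2}\big)^2\le1/2.\tag{13}$$
If $d<g$, the bound $\Omega(1/\epsilon^2)$ from Section 5.1 suffices. Otherwise write $\mathbb C^d=\mathbb C^g\otimes\mathbb C^k$. Let $U$ be the cyclic shift of the first factor. Put $P_1=|0\rangle\langle0|\otimes I$, $P_0=I-P_1$ and $a_0=\tau(P_0)=1-1/g$. Define
$$K_x=P_0+|0\rangle\langle0|\otimes\sin(\lambda H_x),\qquad L_x=|0\rangle\langle0|\otimes\cos(\lambda H_x),$$
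$$\Phi_x(\omega)=(1-\beta)U\omega U^\dagger+\tfrac12\big(K_x\omega K_x+\mathcal D(L_x\omega L_x)\big)+(\beta-\tfrac12)\mathcal D(\omega).$$

These channels are $\beta$-close. They have the form required by Lemma 7 with $p=\beta-\frac12$. Indeed, the only part of the dilation that depends on $x$ is a block column of $e^{-i\lambda\sigma_Y\otimes H_x}$, which is $\lambda$-Lipschitz in $H_x$. The depolarizing terms contribute a constant to the fidelity, so
$$F_x(V)=(1-\beta)|\langle U,V\rangle|^2+\tfrac12|\langle K_x,V\rangle|^2+c_x,$$
with $c_x$ independent of $V$.

Choose the phase of $V$ so that $a=\langle P_0,V\rangle\in[0,a_0]$. Apply Bessel's inequality to $VP_0$ with the orthogonal pair $P_0,UP_0$, and to $P_0V$ with the orthogonal pair $P_0,UP_1$. Since $P_0UP_1=UP_1$, this gives
$$|\langle UP_0,V\rangle|^2\le a_0^2-a^2,\qquad|\langle UP_1,V\rangle|^2\le\frac{a_0^2-a^2}{g-1}.$$
By (13), $(1-\beta)|\langle U,V\rangle|^2\le(a_0^2-a^2)/2$.

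Let $V_{00}$ be the block of $V$ on the range of $P_1$. Then $R=\frac a{2a_0}(V_{00}+V_{00}^\dagger)$ is a Hermitian contraction. We have $\langle K_x,V\rangle=a+\frac1g\tau(\sin(\lambda H_x)V_{00})$ and $\|\sin(\lambda H_x)-\lambda H_x\|_1\le\lambda^2$. Hence
$$F_x(V)\le c_x+\frac{a_0^2}2+\frac{a_0\lambda}g\,\tau(RH_x)+O(\lambda^2/g).$$
On the other hand, take $\operatorname{sign}(0)=1$. The unitary $P_0+|0\rangle\langle0|\otimes\operatorname{sign}(H_x)$ has fidelity at least
$$c_x+\frac{a_0^2}2+\frac{a_0\lambda}g\|H_x\|_1-O(\lambda^2/g).$$

A successful $(1,\epsilon)$-learner therefore produces $R$ with $\|H_x\|_1-\tau(RH_x)\lesssim\lambda+g\epsilon/\lambda$. Take $\lambda$ to be a large constant times $g\epsilon$. For $\epsilon\le\epsilon_0(\beta)$, Lemma 7 applies and gives
$$N=\Omega\Big(\frac{(\beta-1/2)\,d^2}{g^4\epsilon^2}\Big).$$
This proves Theorem 1(2).

Since $\mathsf{opt}\le1$, a $(1+\gamma,\epsilon)$-learner is also a $(1,\gamma+\epsilon)$-learner. The case $\beta=1$, $g=2$ gives $\Omega(d^2/(\gamma+\epsilon)^2)$ when $\gamma+\epsilon\le\epsilon_0(1)$. Otherwise this term is dominated by Fact 3. ∎

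### 5.4 A hardest class

*Proof of the lower bound in Theorem 2(2).* If $\gamma+\epsilon$ exceeds a small constant, use $\mathcal U_d$ and Fact 3. Otherwise let $k=d/2$, $p=\epsilon/(2(\gamma+\epsilon))$ and $\lambda=C\epsilon$ for a large constant $C$. We may assume $2\lambda\le p\le1/2$. Define
$$\mathcal C=\{V_R=e^{ip\,\sigma_Z\otimes R}:R=R^\dagger=R^{-1}\},\qquad U_x=e^{i\lambda\sigma_Z\otimes H_x},\qquad\Phi_x=(1-p)\,\mathcal U_x+p\mathcal D.$$
Then $F_x(V_R)=(1-p)\langle V_R,U_x\rangle^2+p/d^2$, where
$$\langle V_R,U_x\rangle=\cos p\;\tau(\cos\lambda H_x)+\sin p\;\tau(R\sin\lambda H_x)\ge\tfrac12.$$

Every member of $\mathcal C$ has error at most $2p+\lambda\le3p$. A successful output $V_R$ thus has excess error at most $\epsilon+3p\gamma\le3\epsilon$. By (1), its fidelity is within $18p\epsilon$ of the maximum over $\mathcal C$. Comparing with the choice $\operatorname{sign}(H_x)$ gives
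$$\|H_x\|_1-\tau(RH_x)\le2\lambda+O(\epsilon/\lambda)\le1/10.$$
Lemma 7 now yields $N=\Omega(pd^2/\epsilon^2)=\Omega\big(d^2/(\epsilon(\gamma+\epsilon))\big)$. ∎

## References

[1] C. Wadhwa, L. Lewis, E. Kashefi, M. Doosti. Agnostic process tomography. arXiv:2410.11957.

[2] Y. Yang, R. Renner, G. Chiribella. Optimal universal programming of unitary gates. *Phys. Rev. Lett.* 125, 210501 (2020).

[3] J. Haah, R. Kothari, R. O'Donnell, E. Tang. Query-optimal estimation of unitary channels in diamond distance. FOCS 2023.

[4] K. Chen, F. Girardi, A. Oufkir, N. Yu, Z. Zhang. Quantum channel tomography: optimal bounds and a Heisenberg-to-classical phase transition. arXiv:2604.17369.

[5] K. Chen, A. Oufkir. Quantum channel tomography: optimal bounds in the near-boundary regime. arXiv:2611.03639.

[6] A. Fujiwara, H. Imai. A fibre bundle over manifolds of quantum channels and its application to quantum statistics. *J. Phys. A* 41, 255304 (2008).

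[7] B. M. Escher, R. L. de Matos Filho, L. Davidovich. General framework for estimating the ultimate precision limit in noisy quantum-enhanced metrology. *Nat. Phys.* 7, 406 (2011).

[8] R. Demkowicz-Dobrzański, J. Kołodyński, M. Guţă. The elusive Heisenberg limit in quantum-enhanced metrology. *Nat. Commun.* 3, 1063 (2012).

[9] M. Guţă, J. Kahn, R. Kueng, J. A. Tropp. Fast state tomography with optimal error bounds. *J. Phys. A* 53, 204001 (2020).

[10] A. Dutt, D. Jacobs, J. Jeang, S. Mehraban, V. Podolskii. Learning Clifford-structured quantum unitaries and Hamiltonians. arXiv:2608.09912.

[11] S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, Section 10.30.41.

[12] S. Kimmel, G. H. Low, T. J. Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. *Phys. Rev. A* 92, 062315 (2015).

[13] N. Romanov, P. Ivashkov, W. Gong, I. Kannan, A. Gu, H.-Y. Hu, S. F. Yelin. Learning arbitrary Lindbladians with quantum error correction. arXiv:2606.18188.

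[14] R. Niwa, S. Yoshida, M. Murao. Asymptotically optimal purification of noisy unitary channels in any dimension. arXiv:2608.26061.

[15] P. Massart, É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.* 34, 2326 (2006).

[16] S. Nakayama, A. Soeda, M. Murao. Quantum algorithm for universal implementation of the projective measurement of energy. *Phys. Rev. Lett.* 114, 190501 (2015).

[17] A. A. Abbott, J. Wechs, D. Horsman, M. Mhalla, C. Branciard. Communication through coherent control of quantum channels. *Quantum* 4, 333 (2020).

[18] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 607 (2008).

[19] A. S. Fletcher, P. W. Shor, M. Z. Win. Optimum quantum error recovery using semidefinite programming. arXiv:quant-ph/0606035.

[20] A. S. Bandeira, N. Boumal, A. Singer. Tightness of the maximum likelihood semidefinite relaxation for angular synchronization. *Math. Program.* 163, 145 (2017).

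[21] A. Carignan-Dugas, M. Alexander, J. Emerson. A polar decomposition for quantum channels. arXiv:1904.08897.

[22] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nat. Phys.* 16, 1050 (2020).

[23] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[24] H. Araki, S. Yamagami. An inequality for Hilbert–Schmidt norm. *Commun. Math. Phys.* 81, 89 (1981).
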